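\documentclass[acmsmall, screen, nonacm]{acmart}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mb}{\mathbb}

\begin{document}

\title[Identifying Feasible Schedules via Trimming]{Identifying Feasible Schedules via Trimming: A Short Proof of the Xu--Andersland Theorem on Worst-Case Services}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finitely many flows of unit-sized tasks share a slotted server of constant capacity, and each is promised a worst-case service. Xu and Andersland proved that the promises can be kept exactly when no interval of slots is overbooked. They also proved that the one-slot schedules preserving this condition are the integer points of a polytope, whose non-empty slices at integer totals are permutohedra. Their proof establishes two supermodularity results in turn and then calls on polymatroid theory to obtain a schedule.

We prove the same theorem, in the same generality, from one elementary lemma. Plan to serve every queued task, ignoring capacity, and then withdraw tasks from the plan for as long as the next state remains schedulable. The lemma computes how much service is left when this trimming stops. The existence of a feasible schedule and both supermodularity results follow at once. The proof is self-contained and uses no polymatroid theory.
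\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

If a server has not overbooked any interval of time, why should there always be a decision, in the current slot, that keeps it so? A small case suggests an answer.

\begin{example}\label{Ex:small}
A server can serve three tasks per slot. Two flows hold four tasks each. Those of flow~$1$ are due within two slots, counting the present one, and those of flow~$2$ within three. The plan $(4,4)$, which serves everything now, meets all deadlines but exceeds the capacity. So withdraw tasks from it, one at a time, as long as later slots can absorb them. Withdrawing from flow~$1$ first leads to $(1,4)$ and then to $(1,1)$. Withdrawing from flow~$2$ first leads to $(4,0)$ and then to $(2,0)$. Either way, two tasks remain. Although the present slot's capacity was never consulted, the final plan respects it.
\end{example}

We call this procedure \emph{trimming}. In this paper, we show that it behaves in the same way for the general guarantees of Xu and Andersland~\cite{XA26}, under which tasks need not even have fixed deadlines. This gives a short proof of their main result, by which we mean their schedulability theorem together with their description of the feasible polytope \cite[Theorems~4.2 and 5.2--5.4]{XA26}. It is restated here as Theorems~\ref{T:sched} and~\ref{T:polytope}. For a system that overbooks no interval, a single lemma on trimming does three jobs.

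\begin{itemize}
\item {\bf Finding a Feasible Schedule:} Trimming in any order, until nothing more can be withdrawn, leaves a schedule that fits the capacity.

\item {\bf Attaining the Baseline:} Trimming an increasing sequence of sets of flows leaves a schedule that gives each of these sets the least service it can be given.

\item {\bf Obtaining Supermodularity:} Trimming $A\cap B$ and then $A\cup B$ reduces the supermodular inequality to one line. The same line covers the baseline function and the function generating each slice.
\end{itemize}

\subsection{The Existing Proof}

In \cite{XA26}, the baseline function $\beta$ is first rewritten using auxiliary vectors and a maximizing index for each set of flows. An exchange between these indices shows that $\beta$ is supermodular. A further inequality bounds the increments of $\beta$ by queue lengths, and a four-case analysis combines these two facts to show that the slice function $\beta_\mu$ is supermodular. Finally, once an admissible total $\mu$ has been shown to exist, the non-emptiness of permutohedra~\cite{Edmonds} supplies a schedule. An earliest-deadline argument, based on the max-slack schedules of~\cite{XA26}, could replace this last step, but it would leave the supermodularity proofs in place. The earlier exposition~\cite{XA21} outlines the same polymatroid route.\footnote{According to \cite{XA26}, that exposition also contains some alternative proofs. Our step-by-step comparison is with \cite{XA26} only.}

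Our proof runs in the other direction. It constructs schedules first and reads the properties of $\beta$ and $\beta_\mu$ from them. The auxiliary vectors, the exchange, the increment bound, the four cases, and the appeal to polymatroid theory are all replaced by Lemma~\ref{L:trim}.

\subsection{Borrowed Ideas}

The model and the theorems are due to Xu and Andersland. So are the necessity argument, the update of the spectrum, and the conversion of sums of positive parts into subset inequalities, all of which we reprove in the form that we need. Conditions comparing demand with capacity over intervals are older. They appear in \cite{Horn} for jobs with release times and deadlines, in \cite{LWF} for delay guarantees, and in \cite{SCP} for service curves. The link between equal-length jobs with deadlines and nested matroids is also known; see \cite{MP} for a recent account.

Trimming is a reverse greedy algorithm, of the kind used for spanning trees in~\cite{Kruskal}, and the independence of its final total from the order mirrors the defining property of polymatroids in~\cite{Edmonds}. In \cite{Ichiishi} for games, and in \cite{SY} for queues, supermodularity was deduced from bounds that are attained under priority orders. We use the same deduction. What we add is the direct proof that trimming attains the bounds of~\cite{XA26}, and the observation that this one fact yields the whole theorem. No result from these works is assumed.

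Sections~\ref{S:model} and~\ref{S:WCS} set up the model. Section~\ref{S:SBS} states the schedulability theorem and reduces feasibility to one sequence of inequalities. Section~\ref{S:feasible} introduces trimming, describes the feasible polytope, and returns to Example~\ref{Ex:small}. Proofs of the numbered results are in Appendices~\ref{A:WCS}--\ref{A:feasible}, and Appendix~\ref{A:infinite} covers infinite queues.

\section{The Service Model}\label{S:model}

Let $\mb{N}=\{0,1,2,\ldots\}$. The flows form a finite set $\Omega$, and the server can serve $c\in\mb{N}$ tasks per slot. For $x=(x^\omega)_{\omega\in\Omega}$ and $\Gamma\subseteq\Omega$, write $x(\Gamma):=\sum_{\omega\in\Gamma}x^\omega$ and $\overline\Gamma:=\Omega\setminus\Gamma$. Inequalities between vectors, and the positive part $x^+:=\max\{x,0\}$, are taken entry by entry.

Flow $\omega$ enters the current slot with a backlog of $b^\omega$ tasks and receives $a^\omega$ more, so its queue holds $q^\omega:=a^\omega+b^\omega$. Knowing $q$, but not the later arrivals, the scheduler picks a \textbf{\emph{schedule}} $d\in\mb{N}^\Omega$ and serves $d^\omega$ tasks of each flow $\omega$. Its choice must be \textbf{\emph{valid}}, meaning that
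\[
d\leq q \quad\text{and}\quad d(\Omega)\leq c.
\]
A dot marks a quantity of the next slot, so $\dot b=q-d$. Arrivals and backlogs may be infinite. We set $x-\infty:=-\infty$ for every $x\leq\infty$, so that $(x-\infty)^+=0$.

\section{Worst-Case Services}\label{S:WCS}

In this section, we consider one flow and drop its index. We recall how its guarantee is specified and updated, and collect what we need about its spectrum.

\subsection{Definition}

Let $\mb{U}$ be the set of non-decreasing sequences $\bs{x}=[x_0,x_1,\ldots]$ in $\mb{N}\cup\{\infty\}$ with $x_0=0$. Let $\mb{U}\rangle b$ consist of those with $x_1\geq b$, and $\mb{U}|q$ of those with $x_1=q$. For $j\geq1$, let $q_j$ be $b$ plus the number of arrivals in the first $j$ slots, beginning with the current one, and let $d_j$ be the number of tasks served in those slots. With $q_0=d_0=0$, this gives sequences $\bs{d}\leq\bs{q}$. Any $\bs{q}\in\mb{U}\rangle b$ can occur, whatever the other flows receive.

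\begin{definition}
A \textbf{worst-case service}, for backlog $b$, is a map $\bs\psi:\mb{U}\rangle b\to\mb{U}$ with $\bs\psi(\bs{q})\leq\bs{q}$ for every $\bs{q}$. It is \textbf{guaranteed} if $\bs{d}\geq\bs\psi(\bs{q})$ whatever the arrivals. Its \textbf{spectrum} consists of the values
\begin{equation}\label{E:spectrum}
\lambda_{ij}:=\sup_{\bs{q}\in\mb{U}\rangle b}(\psi_j(\bs{q})-q_i)^+,\qquad i,j\in\mb{N}.
\end{equation}
\end{definition}

The map $\bs\psi$ need not be monotone, and $\psi_j(\bs{q})$ may depend on all of $\bs{q}$.

\subsection{The Update Rule}

Once the current queue length $q$ is known, $\bs{q}$ lies in $\mb{U}|q$. The most service that can then be owed by the end of $j$ further slots is the \textbf{\emph{demand}}
\[
h_j:=\sup_{\bs{q}\in\mb{U}|q}\psi_{j+1}(\bs{q}),\qquad j\in\mb{N}.
\]
Suppose that $d\leq q$ tasks are served now. Seen from the next slot, $\bs{q}$ becomes $\dot{\bs{q}}$, where $\dot q_0=0$ and $\dot q_j=q_{j+1}-d$ for $j\geq1$. This is a bijection from $\mb{U}|q$ onto $\mb{U}\rangle\dot b$. The service still owed is
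\begin{equation}\label{E:update}
\dot\psi_j(\dot{\bs{q}}):=(\psi_{j+1}(\bs{q})-d)^+,\qquad j\in\mb{N}.
\end{equation}
This is non-decreasing in $j$, is at most $\dot q_j$ for $j\geq1$, and vanishes at $j=0$ if $d\geq h_0$. So $\dot{\bs\psi}$ is a worst-case service whenever $h_0\leq d\leq q$. Whether or not $d\geq h_0$, we define $\dot\lambda_{ij}$ from $\dot{\bs\psi}$ and $\dot b$ as in~\eqref{E:spectrum}.

\begin{lemma}\label{L:flow}
For all $j\in\mb{N}$,
\begin{equation}\label{E:demand}
h_j\leq h_{j+1},\qquad h_j\leq\lambda_{0,j+1},\qquad (h_j-q)^+\leq\lambda_{1,j+1}.
\end{equation}
If $d\in\mb{N}$ and $d\leq q$, then also
\begin{equation}\label{E:next}
\dot\lambda_{0j}=(h_j-d)^+,\qquad \dot\lambda_{ij}\leq\lambda_{i+1,j+1}\quad\text{for } i\geq1.
\end{equation}
\end{lemma}

\section{State-Based Scheduling}\label{S:SBS}

A \textbf{\emph{worst-case system}} assigns a worst-case service to every flow. From here on, $q$, $d$, $h_j$, and $\lambda_{ij}$ are vectors indexed by $\Omega$. The system overbooks no interval if
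\begin{equation}\label{E:S}
\lambda_{ij}(\Omega)\leq(j-i)^+c\qquad\text{for all } i,j\in\mb{N}.\tag{S}
\end{equation}
A valid schedule $d$ is \textbf{\emph{feasible}} if $d\geq h_0$ and the updated system satisfies~\eqref{E:S}. The next theorem says that \eqref{E:S} is the schedulability condition in the sense of \cite[Definition~4.1]{XA26}, where $h_0$ is denoted by $p$.

\begin{theorem}\label{T:sched}
For every worst-case system, the following hold.
\begin{enumerate}
\item[(i)] If \eqref{E:S} fails, no scheduler guarantees all of the services.
\item[(ii)] If \eqref{E:S} holds, a feasible schedule exists whatever the current arrivals, and choosing one in every slot guarantees all of the services.
\item[(iii)] A valid schedule is feasible if and only if $\dot\lambda_{ij}(\Omega)\leq(j-i)^+c$ for all $i,j\in\mb{N}$.
\end{enumerate}
\end{theorem}

The substance lies in the existence claim of (ii). To prepare for it, fix a system satisfying \eqref{E:S}, and fix the current arrivals. By \eqref{E:demand}, the $h_j$ are vectors in $\mb{N}^\Omega$ with
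\begin{equation}\label{E:facts}
\text{(a)}\ \ h_j\leq h_{j+1},\qquad
\text{(b)}\ \ h_j(\Omega)\leq(j+1)c,\qquad
\text{(c)}\ \ (h_j-q)^+(\Omega)\leq jc.
\end{equation}
By \eqref{E:next}, the next slot's inequalities with $i\geq1$ are inherited from the current ones, while those with $i=0$ read
\begin{equation}\label{E:C}
(h_j-d)^+(\Omega)\leq jc.\tag{$\mathrm{C}_j$}
\end{equation}
Call a schedule $d\leq q$ \textbf{\emph{safe}} if it satisfies \eqref{E:C} for all $j\in\mb{N}$. Since $(\mathrm{C}_0)$ says that $d\geq h_0$,
\begin{equation}\label{E:feasible}
d\text{ is feasible}\iff d\text{ is safe and }d(\Omega)\leq c.
\end{equation}
Nothing about the system beyond \eqref{E:facts} and \eqref{E:feasible} is used in the next section.

\section{Feasible Schedules}\label{S:feasible}

In this section, we keep the same system and arrivals. We first express safety through lower bounds on the service given to sets of flows, and then show that trimming attains these bounds.

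\subsection{The Baseline Function}

For $\Gamma\subseteq\Omega$, let
\begin{equation}\label{E:beta}
T_j(\Gamma):=h_j(\Gamma)+(h_j-q)^+(\overline\Gamma)-jc,
\qquad
\beta(\Gamma):=\max_{j\in\mb{N}}T_j(\Gamma).
\end{equation}
This $\beta$ is the \textbf{\emph{baseline function}} of \cite{XA26}, where $h_j$ and $(h_j-q)^+$ are denoted by $\hat\lambda_{0,j+1}$ and $\hat\lambda_{1,j+1}$. Each $T_j(\Gamma)$ is an integer, at most $c$ by \eqref{E:facts}-(b), and $T_0(\Gamma)\geq0$. So the maximum exists, and $0\leq\beta(\Gamma)\leq c$.

For $d\leq q$, deciding flow by flow whether to include $\omega$ in $\Gamma$ gives
\[
\max_{\Gamma\subseteq\Omega}\bigl(T_j(\Gamma)-d(\Gamma)\bigr)
=\sum_{\omega\in\Omega}\max\{h_j^\omega-d^\omega,\,(h_j^\omega-q^\omega)^+\}-jc
=(h_j-d)^+(\Omega)-jc.
\]
Hence, for every schedule $d\leq q$,
\begin{equation}\label{E:safe}
d\text{ is safe}\iff d(\Gamma)\geq\beta(\Gamma)\text{ for all }\Gamma\subseteq\Omega.
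\end{equation}
For $\mu\in\mb{N}$, let $D_\mu$ be the set of safe schedules with $d(\Omega)\geq\mu$. No capacity constraint is imposed on them. By \eqref{E:safe} and $d\leq q$,
\begin{equation}\label{E:lower}
d(\Gamma)\geq\beta_\mu(\Gamma):=\max\{\beta(\Gamma),\,\mu-q(\overline\Gamma)\}
\qquad\text{for all } d\in D_\mu,\ \Gamma\subseteq\Omega.
\end{equation}
Notice that $\beta_0=\beta$, so $\beta$ needs no separate treatment.

\subsection{Trimming}

To \textbf{\emph{trim}} $d\in D_\mu$ on $\Gamma$, lower its entries in $\Gamma$ one unit at a time, in any order and without leaving $D_\mu$, until no such step is possible. This terminates because the entries are natural numbers. When $q$ is finite and $\mu\leq q(\Omega)$, we can start from $q$ itself, which is safe by \eqref{E:facts}-(c).

Where does trimming stop? Unless the total has reached $\mu$, each flow in $\Gamma$ that is still being served is blocked by some constraint \eqref{E:C} that holds with equality. Demands grow with $j$, so the latest of these constraints blocks all of those flows at once. That single equality determines $d(\Gamma)$.

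\begin{lemma}\label{L:trim}
Assume \eqref{E:facts}, and let $\mu\in\mb{N}$. Suppose that $d\in D_\mu$ agrees with $q$ outside $\Gamma$, and that no entry of $d$ in $\Gamma$ can be lowered by one without leaving $D_\mu$. Then $d(\Gamma)=\beta_\mu(\Gamma)$.
\end{lemma}

For instance, with $\mu=0$, trimming a finite $q$ on $\Omega$ leaves a safe schedule of total $\beta(\Omega)\leq c$. This is the feasible schedule that Theorem~\ref{T:sched} requires.

\subsection{The Feasible Polytope and Its Slices}

A function $\chi:2^\Omega\to\mb{N}$ is \textbf{\emph{supermodular}} if $\chi(\emptyset)=0$ and $\chi(A)+\chi(B)\leq\chi(A\cap B)+\chi(A\cup B)$ for all $A,B\subseteq\Omega$. Its \textbf{\emph{permutohedron}} is
\[
\mb{P}(\chi):=\{d\in\mb{R}^\Omega : d(\Omega)=\chi(\Omega),\ d(\Gamma)\geq\chi(\Gamma)\text{ for all }\Gamma\subseteq\Omega\}.
\]
The \textbf{\emph{feasible polytope}} is
\[
\mb{F}:=\{d\in\mb{R}^\Omega : d\leq q,\ d(\Omega)\leq c,\ d(\Gamma)\geq\beta(\Gamma)\text{ for all }\Gamma\subseteq\Omega\},
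\]
and $\mb{F}_\mu$ is its slice at $d(\Omega)=\mu$. This slice is plainly empty unless
\begin{equation}\label{E:mu}
\beta(\Omega)\leq\mu\leq\min\{c,q(\Omega)\}.
\end{equation}
Trimming on larger and larger sets now gives the full description.

\begin{theorem}\label{T:polytope}
For a worst-case system satisfying \eqref{E:S}, and any current arrivals, the following hold.
\begin{enumerate}
\item[(i)] The feasible schedules are exactly the integer points of $\mb{F}$.
\item[(ii)] The function $\beta$ is supermodular, and some integer $\mu$ satisfies \eqref{E:mu}.
\item[(iii)] For each integer $\mu$ satisfying \eqref{E:mu}, $\beta_\mu$ is supermodular and $\mb{F}_\mu=\mb{P}(\beta_\mu)$.
\item[(iv)] For each such $\mu$ and each chain $\Gamma_1\subseteq\cdots\subseteq\Gamma_m=\Omega$, some feasible schedule $d\in\mb{F}_\mu$ has $d(\Gamma_k)=\beta_\mu(\Gamma_k)$ for all $k$.
\end{enumerate}
\end{theorem}

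Parts (i)--(iii) contain Theorems~5.2--5.4 of \cite{XA26}. For chains that add one flow at a time, part~(iv) gives the priority schedules that are obtained there from polymatroid theory.

\subsection{Revisiting Example~\ref{Ex:small}}

\begin{example}
Here $c=3$ and $b=q=(4,4)$. The two services are the constant maps with values $[0,0,4,4,\ldots]$ and $[0,0,0,4,4,\ldots]$, and they satisfy \eqref{E:S}. The demands are $h_0=(0,0)$, $h_1=(4,0)$, and $h_j=(4,4)$ for $j\geq2$. So a schedule $d\leq q$ is safe exactly when $d^1\geq1$, by $(\mathrm{C}_1)$, and $d^1+d^2\geq2$, by $(\mathrm{C}_2)$. Correspondingly, $\beta(\{1\})=1$, $\beta(\{2\})=0$, and $\beta(\Omega)=2$.

At $(1,1)$, constraint $(\mathrm{C}_1)$ blocks only flow~$1$, but the later constraint $(\mathrm{C}_2)$ blocks both flows and fixes the total. The two schedules found in Example~\ref{Ex:small} are the endpoints of $\mb{F}_2$. With $\mu=3$, the same two orders stop one step earlier, at $(1,2)$ and $(3,0)$, the endpoints of $\mb{F}_3$. The only other feasible schedule is $(2,1)$.
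\end{example}

\appendix

\section{A Proof for Section~\ref{S:WCS}}\label{A:WCS}

\begin{proof}[Proof of Lemma~\ref{L:flow}]
The first inequality in \eqref{E:demand} holds because each $\bs\psi(\bs{q})$ is non-decreasing. The other two follow by restricting the supremum in \eqref{E:spectrum} to $\mb{U}|q$, on which $q_0=0$ and $q_1=q$. Next, since $\dot q_i\geq0$, \eqref{E:update} gives
\[
(\dot\psi_j(\dot{\bs{q}})-\dot q_i)^+=(\psi_{j+1}(\bs{q})-d-\dot q_i)^+.
\]
Here $d+\dot q_i$ equals $d$ if $i=0$, and $q_{i+1}$ if $i\geq1$. Taking suprema over $\bs{q}\in\mb{U}|q$ gives \eqref{E:next}.
\end{proof}

\section{A Proof for Section~\ref{S:SBS}}\label{A:SBS}

\begin{proof}[Proof of Theorem~\ref{T:sched}]
(i) If all of the services are guaranteed, then, whatever the arrivals,
\[
\sum_{\omega\in\Omega}(\psi_j^\omega(\bs{q}^\omega)-q_i^\omega)^+
\leq\sum_{\omega\in\Omega}(d_j^\omega-d_i^\omega)^+\leq(j-i)^+c.
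\]
Taking the supremum over each $\bs{q}^\omega$ separately gives \eqref{E:S}.

(ii) Existence follows from Theorem~\ref{T:polytope}-(ii, iv), whose proof does not use the present theorem. Suppose that a feasible schedule is chosen in every slot. We show that $d_j\geq\psi_j(\bs{q})$ for each flow, by induction on $j$ for all starting slots at once. Both sides vanish at $j=0$. The claim for $j$, applied in the next slot, and \eqref{E:update} give
\[
d_{j+1}=d+\dot d_j\geq d+\dot\psi_j(\dot{\bs{q}})\geq\psi_{j+1}(\bs{q}).
\]

(iii) The only requirement omitted is $d\geq h_0$. By \eqref{E:next}, it is the inequality with $i=j=0$.
\end{proof}

\section{Proofs for Section~\ref{S:feasible}}\label{A:feasible}

\begin{proof}[Proof of Lemma~\ref{L:trim}]
By \eqref{E:lower}, it suffices to show that $d(\Gamma)\leq\beta_\mu(\Gamma)$. If $d(\Omega)=\mu$, then $d(\Gamma)=\mu-q(\overline\Gamma)$, and we are done. So let $d(\Omega)>\mu$.

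Each $\omega\in\Gamma$ has an index $j$ such that \eqref{E:C} holds with equality and $d^\omega\leq h_j^\omega$. If $d^\omega=0$, take $j=0$, since $(\mathrm{C}_0)$ can only hold with equality. Otherwise, lowering $d^\omega$ by one must violate some \eqref{E:C}. This step raises the left side by one if $d^\omega\leq h_j^\omega$, and leaves it unchanged if not. As both sides are integers, this $j$ has both properties.

Let $j$ be the largest of the indices so chosen, or $0$ if $\Gamma$ is empty. By \eqref{E:facts}-(a), $d\leq h_j$ throughout $\Gamma$. Since $d=q$ elsewhere, equality in \eqref{E:C} reads
\[
h_j(\Gamma)-d(\Gamma)+(h_j-q)^+(\overline\Gamma)=jc.
\]
That is, $d(\Gamma)=T_j(\Gamma)\leq\beta_\mu(\Gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:polytope}]
Points of $\mb{F}$ are non-negative because $\beta\geq0$, so (i) follows from \eqref{E:feasible} and \eqref{E:safe}. For the rest, we may assume by Appendix~\ref{A:infinite} that $q$ is finite.

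Take an integer $0\leq\mu\leq q(\Omega)$ and a chain $\Gamma_1\subseteq\cdots\subseteq\Gamma_m=\Omega$. Starting from $q\in D_\mu$, trim on $\Gamma_1,\ldots,\Gamma_m$ in turn. After stage $k$, no entry outside $\Gamma_k$ has changed, so $d(\Gamma_k)=\beta_\mu(\Gamma_k)$ by Lemma~\ref{L:trim}. Later stages never raise this sum and, by \eqref{E:lower}, cannot lower it. So the final $d\in D_\mu$ satisfies
\begin{equation}\label{E:chain}
d(\Gamma_k)=\beta_\mu(\Gamma_k),\qquad k=1,\ldots,m.
\end{equation}

Apply this to the chain $\emptyset\subseteq A\cap B\subseteq A\cup B\subseteq\Omega$. We get $\beta_\mu(\emptyset)=0$, $\beta_\mu(\Omega)\leq q(\Omega)$, and, by \eqref{E:lower},
\[
\beta_\mu(A)+\beta_\mu(B)\leq d(A)+d(B)=d(A\cap B)+d(A\cup B)=\beta_\mu(A\cap B)+\beta_\mu(A\cup B).
\]
So $\beta_\mu$ is supermodular. Since $\beta_0=\beta$ and $\beta(\Omega)\leq c$, the case $\mu=0$ proves (ii).

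Now let $\mu$ satisfy \eqref{E:mu}, so that $\beta_\mu(\Omega)=\mu\leq c$. The schedule in \eqref{E:chain} is then safe and has total $\mu$, which proves (iv). Finally, for a real vector $d$ with $d(\Omega)=\mu$, the inequality $d(\Gamma)\geq\mu-q(\overline\Gamma)$ says that $d(\overline\Gamma)\leq q(\overline\Gamma)$. This holds for all $\Gamma$ exactly when $d\leq q$. Hence $\mb{P}(\beta_\mu)=\mb{F}_\mu$, which completes (iii).
\end{proof}

\section{Infinite Queues}\label{A:infinite}

Finiteness of $q$ was needed only to start trimming from it. If some entries of $q$ are infinite, replace them by $c$, keeping the vectors $h_j$ as they are. We check that this preserves \eqref{E:facts} and changes none of the objects in Theorem~\ref{T:polytope}.

The term $T_j(\Gamma)$ changes only if some replaced flow $\omega\notin\Gamma$ has $h_j^\omega>c$. In that case, both its old and new values are at most $h_j(\Omega)-c-jc\leq0$. So $T_j(\Gamma)^+$ never changes. Since $T_0\geq0$ before and after, $\beta=\max_jT_j^+$ is unchanged. Also \eqref{E:facts}-(c), which says that $T_j(\emptyset)\leq0$, still holds, while \eqref{E:facts}-(a, b) do not involve $q$.

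For $\mu\leq c$, the term $\mu-q(\overline\Gamma)$ changes only when both its values are non-positive, so $\beta_\mu$ is unchanged. So is $\min\{c,q(\Omega)\}$. Finally, the new constraints $d^\omega\leq c$ already follow from $d\geq0$ and $d(\Omega)\leq c$. Thus $\mb{F}$ and the set of schedules described by \eqref{E:feasible} are unchanged as well.

\end{document}
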